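# Translates of convex sets are generically nondegenerate at all common points exactly up to dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-smooth Newton method of Stošić, Xavier and Dodig for projecting on an intersection of convex sets in $\mathbb R^m$ relies on linear independence of the spans of the normal cones. This condition holds at all points of the intersection precisely when their system of equations has at most one solution for every projected point. We determine when it can be enforced by translating the sets. For arbitrary closed convex sets and almost every choice of translations, we prove that it holds everywhere if $m\le4$. If $m\ge5$, it fails only on a set of zero $(m-4)$-dimensional Hausdorff measure, and the projected points with several solutions form a set of zero $(m-2)$-dimensional measure. Both exponents are sharp: for every $m\ge5$ we construct a convex set and a half-space that violate the condition after every translation. Consequently, Schneider's theorem on convex bodies in exceptional relative positions remains true with translations in place of rigid motions if and only if $m\le4$.

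*MSC:* 52A20, 90C31, 28A78

*Keywords:* Projections, Normal cones, Generic nondegeneracy, Sard's theorem

## 1. Introduction

Let $E_1,\dots,E_n$, $n\ge2$, be non-empty closed convex sets in $\mathbb R^m$. We write $P_i$ for the projection on $E_i$, and $N_i(x)$ for the normal cone of $E_i$ at $x\in E_i$. For $t=(t_1,\dots,t_n)\in(\mathbb R^m)^n$, put
$$E(t)=\bigcap_{i=1}^n(E_i+t_i).$$

Stošić, Xavier and Dodig [17] compute the projection of a point $p$ on such an intersection by a Newton method. For sets with smooth boundary, they prove that the Newton matrix is invertible at the solution if the following holds at $x=P_{E(t)}(p)$.

**Condition 1.** If $v_i\in\operatorname{span}N_i(x-t_i)$, $i=1,\dots,n$, and $v_1+\dots+v_n=0$, then $v_1=\dots=v_n=0$.

They remark that this condition is generic, without specifying in what sense. Their method is meant for a network whose nodes hold arbitrary closed convex sets. Such a network may be asked to project many different points, so one would like the condition to hold on the whole intersection. Translation is a natural perturbation here, since a node that can project on $E_i$ can also project on $E_i+t_i$. This leads to the following question.

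**Problem 1.** Does Condition 1 hold at every point of $E(t)$, for almost every $t$? If not, how large can the set of points where it fails be?

For smooth or semi-algebraic data, questions of this kind are treated with Sard's theorem; see Spingarn and Rockafellar [16], and Drusvyatskiy, Ioffe and Lewis [5]. For general convex data, Pataki and Tunçel [13] and Drusvyatskiy and Lewis [6] obtained generic nondegeneracy results. These concern the optimal solution for a generic objective, not all feasible points at once.

The closest result comes from integral geometry. Two convex bodies are in *exceptional relative position* if Condition 1 fails at one of their common points. Confirming a conjecture of Glasauer, Schneider [15] proved that this happens only for a null set of rigid motions. For translations, the theorem of Ewald, Larman and Rogers [7] excludes a common normal vector; see also [8,11]. It does not exclude a common vector in the *spans* of the normal cones. To our knowledge, Problem 1 has not been answered.

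In this paper we solve Problem 1 with no regularity assumption on the sets. The answer to the first question is positive for all convex sets if and only if $m\le4$. For $m\ge5$ and almost every $t$, the degenerate points have codimension at least four, and this bound is attained (Theorems 2 and 3). For $m=2,3,4$ we also find the largest possible dimension of the set of exceptional translations (Theorem 4).

## 2. Problem reformulation

The method of [17] solves the system $F(z)=0$, $z\in(\mathbb R^m)^n$, where
$$F_i(z)=P_{E_i+t_i}(p-z_i)+\frac1{n-1}\sum_{j=1}^nz_j-p,\qquad i=1,\dots,n.\tag{1}$$
The invertible linear substitution $z_i=\sum_{j\ne i}s_j$, together with $x=p-\sum_js_j$, turns this system into
$$x+s_1+\dots+s_n=p,\qquad x\in E(t),\qquad s_i\in N_i(x-t_i).\tag{2}$$
In any solution of (2), the vector $p-x$ is normal to $E(t)$ at $x$, so $x=P_{E(t)}(p)$. In particular, the solutions form a convex set.

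We study the two sets
$$\Sigma(t)=\{x\in E(t):\text{Condition 1 fails at }x\},$$
$$\Gamma(t)=\{p\in\mathbb R^m:F(z)=0\text{ has more than one solution}\}.$$
If $E(t)$ is empty, so are both of them. Otherwise
$$\Sigma(t)=P_{E(t)}(\Gamma(t)).\tag{3}$$
Indeed, the difference of two solutions of (2) violates Condition 1. Conversely, suppose that $v\neq0$ violates it at $x$. Choose each $s_i$ in the relative interior $\operatorname{ri}N_i(x-t_i)$, and put $p=x+\sum s_i$. Then $(x,s+\tau v)$ solves (2) for all small $|\tau|$.

Next, we remove the dependence on $t$ from the map under study. Let
$$W=\{v\in(\mathbb R^m)^n:v_1+\dots+v_n=0\},\qquad D=\dim W=m(n-1),$$
and let $\pi$ be the orthogonal projection on $W$. Define the Lipschitz map
$$\Phi:(\mathbb R^m)^n\to W,\qquad \Phi(y)=\pi\big(P_1(y_1),\dots,P_n(y_n)\big).$$
If $(x,s)$ solves (2) and $y_i=x-t_i+s_i$, then $P_i(y_i)=x-t_i$. Therefore
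$$\Phi(y)=-\pi t,\qquad x=t_1+P_1(y_1),\qquad p=t_1+P_1(y_1)+\sum_{i=1}^n\big(y_i-P_i(y_i)\big).\tag{4}$$
Thus, for fixed $t$, both $x$ and $p$ are Lipschitz functions of a point in a level set of $\Phi$.

## 3. Flat points and boundary segments

We write $\mathcal H^k$ for Hausdorff measure, $\dim$ for Hausdorff dimension, $|X|$ for Lebesgue measure, and $B(y,r)$ for a closed ball. The measure $\mathcal H^0$ is counting measure. Recall that Lipschitz maps preserve $\mathcal H^k$-null sets, and that $\dim(X\times\mathbb R^l)=\dim X+l$ for $X\neq\emptyset$; see [12].

The map $\Phi$ is in general only Lipschitz, so we need a substitute for critical points.

**Definition 1.** Let $f:\mathbb R^d\to\mathbb R^D$ be Lipschitz. A point $y$ is *flat* for $f$ if there are a unit vector $w$ and a constant $\Lambda$ such that
$$|\langle w,f(y')-f(y)\rangle|\le\Lambda\|y'-y\|^2\qquad\text{for all }y'\in\mathbb R^d.\tag{5}$$

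**Example 1.** If $f$ has a Lipschitz derivative, its flat points are exactly the points at which the derivative is not surjective. □

We shall also use the following classical result.

**Theorem 1** (Ewald, Larman and Rogers [7]). *Let $Q\subset\mathbb R^d$, $d\ge2$, be a compact convex set with interior points. The unit vectors parallel to line segments in the boundary of $Q$ form a set of $\sigma$-finite $\mathcal H^{d-2}$-measure.*

## 4. Main theorem

**Theorem 2.** *Let $E_1,\dots,E_n$ be non-empty closed convex sets in $\mathbb R^m$. For almost every $t\in(\mathbb R^m)^n$ the following hold.*

*(i) If $m\le4$, then $\Sigma(t)=\Gamma(t)=\emptyset$.*

*(ii) If $m\ge5$, then $\mathcal H^{m-4}(\Sigma(t))=0$ and $\mathcal H^{m-2}(\Gamma(t))=0$.*

*(iii) At every $x\in\Sigma(t)$, some cone $N_i(x-t_i)$ has dimension at least two. In particular, if all the sets have interior points and $C^1$ boundaries, then $\Sigma(t)=\Gamma(t)=\emptyset$ in every dimension.*

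The proof rests on three lemmas.

### 4.1. Auxiliary lemmas

The first lemma shows that degeneracy produces flat points.

**Lemma 1.** *Let $x_i\in E_i$ and $y_i=x_i+s_i$. Suppose that some non-zero $v\in W$ satisfies $s_i\pm v_i\in N_i(x_i)$ for all $i$. Then $y$ is flat for $\Phi$, and for the restriction of $\Phi$ to any affine subspace through $y$.*

**Proof.** By convexity $s_i\in N_i(x_i)$, so $P_i(y_i)=x_i$. Given $y'$, put $x_i'=P_i(y_i')$ and $s_i'=y_i'-x_i'$. We have $\langle s_i\pm v_i,x_i'-x_i\rangle\le0$ and $\langle s_i',x_i'-x_i\rangle\ge0$. Hence
$$|\langle v_i,x_i'-x_i\rangle|\le-\langle s_i,x_i'-x_i\rangle\le\langle s_i'-s_i,x_i'-x_i\rangle\le\tfrac14\|y_i'-y_i\|^2,$$
where the last step uses $\langle a,b\rangle\le\frac14\|a+b\|^2$. Since $\pi v=v$, summing over $i$ gives
$$|\langle v,\Phi(y')-\Phi(y)\rangle|\le\tfrac14\|y'-y\|^2.\qquad\square$$

The next lemma is a variant of the theorems of Bates [3] and Dubovitskiĭ (see [10]). For related results under pointwise hypotheses, see [2]. We give a proof because we need it for maps that are merely Lipschitz.

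**Lemma 2.** *Let $f:\mathbb R^d\to\mathbb R^D$ be Lipschitz, let $C$ be its set of flat points, and let $k=\max(d-D-1,0)$. Then $\mathcal H^k(C\cap f^{-1}(b))=0$ for almost every $b\in\mathbb R^D$.*

**Proof.** After adding variables on which $f$ does not depend, we may assume that $d=D+1+k$. Let $C_\Lambda$ be the set of points that satisfy (5) with a given integer $\Lambda$ and some unit vector. It is closed, and it suffices to prove the assertion for $C_\Lambda$. If $L$ is a Lipschitz constant of $f$, then for $y\in C_\Lambda$
$$f(B(y,r))\text{ lies in a box with }D-1\text{ sides }2Lr\text{ and one side }2\Lambda r^2.\tag{6}$$
The last side is parallel to $w$.

*Step 1.* Let $y$ be a density point of $C_\Lambda$ at which $f$ is differentiable. We claim that
$$|f(C_\Lambda\cap B(y,r))|=o(r^{D+1})\qquad(r\to0).\tag{7}$$

Assume that $y=0$ and $f(0)=0$. Let $A$ be the derivative at $0$, and let $w$ be as in (5). The range of $A$ is contained in $w^\perp$. If it is a proper subspace of $w^\perp$, choose a side of the box in (6) orthogonal to both $w$ and this range. That side can be shortened to $o(r)$, which gives (7).

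Suppose now that the range is $w^\perp$. All the estimates below are uniform in the points involved. For $u\in C_\Lambda\cap B(0,2r)$, write a unit vector associated with $u$ in (5) as
$$w_u=\alpha_uw+\theta_u,\qquad\alpha_u\ge0,\quad\theta_u\perp w.$$
Let $z\in B(0,r)$. Applying (5) at $u$ to the points $z$ and $0$ gives $|\langle w_u,f(z)\rangle|\le13\Lambda r^2$. Also $|\langle w,f(z)\rangle|\le\Lambda r^2$, and so
$$|\langle\theta_u,f(z)\rangle|\le14\Lambda r^2.$$
There is a constant $\sigma>0$ such that $A(B(0,r))$ contains the ball of radius $\sigma r$ about $0$ in $w^\perp$. If $\theta_u\ne0$, choose $z$ with $Az=\sigma r\theta_u/\|\theta_u\|$. We obtain $\|\theta_u\|(\sigma r-o(r))\le14\Lambda r^2$. Thus, for small $r$,
$$\|\theta_u\|=O(r),\qquad\alpha_u\ge\tfrac12.\tag{8}$$

Let $u,u'\in C_\Lambda\cap B(0,r)$ be such that $f(u')-f(u)$ is a multiple of $w$. Projecting the relation $f(u')-f(u)=A(u'-u)+o(r)$ on $w^\perp$ gives $A(u'-u)=o(r)$.

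Fix a positive integer $q$. Since $0$ is a density point, there are points $u_0=u,u_1,\dots,u_q=u'$ in $C_\Lambda$ with
$$u_j=u+\tfrac jq(u'-u)+o(r).$$
For small $r$ they lie in $B(0,2r)$ and satisfy $\|u_{j+1}-u_j\|\le3r/q$. Moreover,
$$\delta_j:=f(u_{j+1})-f(u_j)=\tfrac1qA(u'-u)+o(r)=o(r).$$
By (8), and by (5) at $u_j$,
$$\tfrac12|\langle w,\delta_j\rangle|\le|\langle w_{u_j},\delta_j\rangle|+\|\theta_{u_j}\|\,\|\delta_j\|\le\frac{9\Lambda r^2}{q^2}+o(r^2).$$
Summing over $j$ gives $\|f(u')-f(u)\|\le18\Lambda r^2/q+o(r^2)$.

Since $q$ is arbitrary, every line parallel to $w$ meets the compact set $f(C_\Lambda\cap B(0,r))$ in a set of diameter $o(r^2)$. The projection of this compact set on $w^\perp$ has measure $O(r^{D-1})$. Fubini's theorem now gives (7).

*Step 2.* Let $X=C_\Lambda\cap B(0,R)$ and $0<\varepsilon<1$. By the theorems of Rademacher and Lebesgue, (7) holds at almost every point of $X$. By Vitali's theorem, almost all of $X$ is covered by disjoint balls $B_j$, centred in $X$ and of radii $r_j<\varepsilon$, such that
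$$|f(C_\Lambda\cap B_j)|\le\varepsilon r_j^{D+1}.$$
Disjointness gives $\sum r_j^d\le(R+1)^d$. Cover the remaining null set by balls centred in $X$, with radii $r_j'<\varepsilon$ and $\sum(r_j')^d<\varepsilon$.

Summing over the balls $B$ of both families, put
$$g_\varepsilon(b)=\sum_B(\operatorname{diam}B)^k\,\mathbf 1_{f(C_\Lambda\cap B)}(b).$$
Using (6) for the second family, we get $\int g_\varepsilon\le c\,\varepsilon$ with $c$ independent of $\varepsilon$. By Fatou's lemma, $\liminf_{l\to\infty}g_{1/l}(b)=0$ for almost every $b$. The balls that contribute to $g_\varepsilon(b)$ cover $X\cap f^{-1}(b)$, so this set is $\mathcal H^k$-null for almost every $b$. Letting $R\to\infty$ through the integers completes the proof. □

The last lemma deals with dependences in which each $v_i$ is a normal vector up to sign.

**Lemma 3.** *Let $\Theta\subset W$ consist of all points $\pi(x_1,\dots,x_n)$, $x_i\in E_i$, for which some non-zero $v\in W$ satisfies $v_i\in N_i(x_i)\cup(-N_i(x_i))$ for all $i$. Then $\Theta$ has $\sigma$-finite $\mathcal H^{D-1}$-measure.*

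**Proof.** By taking a countable union, we may assume that the sets $E_i$ are compact. We may also fix an index set $I$ such that $v_i\in N_i(x_i)$ for $i\in I$, and $-v_i\in N_i(x_i)$ for $i\notin I$.

For $\mathbf x\in\prod E_i$, write $\mathbf x=\mathbf x^+-\mathbf x^-$, where $\mathbf x^+$ has zero components outside $I$, and $\mathbf x^-$ has zero components in $I$. Let $K^\pm\subset W$ be the compact convex sets formed by all the points $\pi\mathbf x^\pm$. Put
$$Q=\operatorname{conv}\big((K^+\times\{1\})\cup(K^-\times\{0\})\big)\subset W\times\mathbb R.$$

Let $\mathbf x$ and $v$ be as in the statement, with the signs prescribed by $I$. Then $\pi\mathbf x^\pm$ maximizes $\langle v,\cdot\rangle$ on $K^\pm$. Hence the non-zero functional
$$(w,\tau)\mapsto\langle v,w\rangle-\tau\langle v,\pi\mathbf x\rangle$$
attains its maximum on $Q$ at both $(\pi\mathbf x^+,1)$ and $(\pi\mathbf x^-,0)$. It follows that the boundary of $Q+B(0,1)$ contains a segment parallel to $(\pi\mathbf x,1)$.

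Apply Theorem 1 in dimension $D+1$. The assertion follows because $(w,\tau)\mapsto w/\tau$ is locally Lipschitz for $\tau>0$. □

We now combine the lemmas. Describing singular points by projecting countably many affine subspaces is an old device in convexity; compare [1,6].

**Proof of Theorem 2.** Call an affine subspace $H\subset\mathbb R^{mn}$ *rational of codimension $c$* if it is obtained by assigning rational values to $c$ of the coordinates. There are countably many such subspaces. Let $C_H$ be the set of flat points of $\Phi|_H$. Note that $\dim H-D-1=m-c-1$.

The preimage under $\pi$ of a null subset of $W$ is null. So, by Lemmas 2 and 3, for almost every $t$ the point $b=-\pi t$ has the following two properties:

(a) $b\notin\Theta$;

(b) $\mathcal H^{\max(m-c-1,0)}(C_H\cap\Phi^{-1}(b))=0$ for every rational subspace $H$ of codimension $c\in\{1,3\}$.

Fix such a $t$.

Let $x\in\Sigma(t)$, put $x_i=x-t_i$, and let $v\ne0$ violate Condition 1. Then $\pi(x_1,\dots,x_n)=b$. If every $N_i(x_i)$ had dimension at most one, each $v_i$ would belong to $N_i(x_i)\cup(-N_i(x_i))$, contrary to (a). Together with (3), this proves (iii).

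At least two of the vectors $v_i$ are non-zero, so at least two of the cones $N_i(x_i)$ have positive dimension. By (iii), one of the cones has dimension at least two. Therefore
$$U=\prod_{i=1}^n\big(x_i+\operatorname{ri}N_i(x_i)\big)$$
is a non-empty relatively open subset of an affine subspace of dimension at least three. Some three coordinates define an open map from $U$ to $\mathbb R^3$. Hence $U$ contains a point $y$ that lies in a rational subspace $H$ of codimension three.

Put $s_i=y_i-x_i$. After multiplying $v$ by a small positive number, we have $s_i\pm v_i\in N_i(x_i)$ for all $i$. Lemma 1 and (4) give
$$y\in C_H\cap\Phi^{-1}(b),\qquad x=t_1+P_1(y_1).\tag{9}$$
Thus $\Sigma(t)$ is covered by countably many Lipschitz images of the sets in (b) with $c=3$. We conclude that $\mathcal H^{\max(m-4,0)}(\Sigma(t))=0$. In view of (3), this proves (i) and the first half of (ii).

Finally, let $m\ge5$ and $p\in\Gamma(t)$. Take two distinct solutions $(x,s')$ and $(x,s'')$ of (2), and put $v=s''-s'\in W\setminus\{0\}$. Some coordinate of $v$ is non-zero. Hence there is $\tau\in(0,1)$ for which the point $y$ with
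$$y_i=x-t_i+s_i'+\tau v_i$$
lies in a rational subspace $H$ of codimension one. Lemma 1, applied with $s'+\tau v$ and a small multiple of $v$, shows that $y\in C_H$. By (4), $\Phi(y)=b$, and $p$ is the image of $y$ under a fixed Lipschitz map. Property (b) with $c=1$ gives $\mathcal H^{m-2}(\Gamma(t))=0$. □

## 5. Sharpness of the bounds

The failure in dimension five is caused by a corner whose ridge is described by a function with too many critical values.

**Theorem 3.** *Let $m\ge5$. There are a half-space $E_2\subset\mathbb R^m$ and a set $E_1$, which is the intersection of two closed convex sets with $C^2$ boundaries, with the following property. For every $t=(t_1,t_2)$, the set $E(t)$ has interior points, and*
$$\dim\Sigma(t)\ge m-4,\qquad\dim\Gamma(t)\ge m-2.$$
*By Theorem 2, both are equalities for almost every $t$.*

The function we need is of the kind discovered by Whitney [19]. As in Grinberg's example [9], we obtain it by adding functions of one variable. We must also make the critical set large in every level set.

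We use the following estimate. Let $\lambda_0=1$, let each $\lambda_{l-1}/\lambda_l$ be an integer greater than one, and let $A_l$ be a non-empty subset of $\{0,\dots,\lambda_{l-1}/\lambda_l-1\}$. Then
$$\dim\Big\{\sum_{l\ge1}a_l\lambda_l:a_l\in A_l\Big\}\ge\liminf_{l\to\infty}\frac{\log(\#A_1\cdots\#A_{l-1})}{\log(1/\lambda_l)}.\tag{10}$$
To see this, choose the digits independently and uniformly. An interval whose length is in $[\lambda_l,\lambda_{l-1})$ then has probability at most $2/(\#A_1\cdots\#A_{l-1})$, and the mass distribution principle applies.

**Lemma 4.** *There are functions $\varphi_1,\varphi_2,\varphi_3\in C^2(\mathbb R)$ with bounded second derivatives such that:*

*(a) for every $b\in\mathbb R$, the critical points of $\varphi_1(\xi_1)+\varphi_2(\xi_2)+\varphi_3(\xi_3)$ with value $b$ form a set of dimension at least $1$;*

*(b) for $j=1,2$, the critical values of $\varphi_1(\xi_1)+\dots+\varphi_j(\xi_j)$ form a set of dimension at least $j/2$.*

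**Proof.** For $l\ge1$, put
$$\beta_l=8l,\qquad\rho_l=\prod_{i=1}^l\frac1{2\beta_i},\qquad\omega_l=\prod_{i=1}^l\frac1{8\beta_i^2}=2^{-l}\rho_l^2,$$
and let $\rho_0=\omega_0=1$. Let $Z\subset[0,1]$ be the compact set of all sums $\xi=\sum2a_l\rho_l$ with $a_l\in\{0,\dots,\beta_l-1\}$. If the digits of $\xi$ and $\xi'$ first differ in position $l$, then $|\xi-\xi'|\ge\rho_l$. In particular, $\xi$ determines its digits, and we may define on $Z$
$$\varphi_1(\xi)=\sum_la_l\,\omega_l,\qquad\varphi_2(\xi)=\sum_l\beta_la_l\,\omega_l,\qquad\varphi_3(\xi)=\sum_l\beta_l^2(a_l\bmod8)\,\omega_l.$$

In each sum, the coefficient of $\omega_l$ is an integer between $0$ and $8\beta_l^2-1$. So, for $\xi$ and $\xi'$ as above,
$$|\varphi_j(\xi)-\varphi_j(\xi')|\le\omega_{l-1}=8\beta_l^2\,2^{-l}\rho_l^2\le512\,l^2\,2^{-l}\,|\xi-\xi'|^2.$$
The right-hand side is $o(|\xi-\xi'|^2)$, uniformly as $|\xi-\xi'|\to0$. By Whitney's extension theorem [18], $\varphi_j$ extends to a $C^2$ function on $[0,1]$ with $\varphi_j'=\varphi_j''=0$ on $Z$.

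By interpolating on $[1,2]$, extend these functions to $C^2$ functions on $\mathbb R$ such that $\varphi_2$ and $\varphi_3$ have period $2$, and $\varphi_1(\xi+2)=\varphi_1(\xi)+1$. All three second derivatives are then bounded.

For (a), the last identity allows us to assume that $b\in[0,1)$. Write $b=\sum q_l\omega_l$ with integers $0\le q_l<8\beta_l^2$, and then write
$$q_l=a_l+\beta_la_l'+\beta_l^2e_l,\qquad0\le a_l,a_l'<\beta_l,\quad0\le e_l<8.$$
Let $\xi_1,\xi_2\in Z$ have the digits $a_l$ and $a_l'$, respectively. Let $\xi_3\in Z$ be any point whose $l$-th digit is congruent to $e_l$ modulo $8$ for all $l$. Then $(\xi_1,\xi_2,\xi_3)$ is a critical point with value $b$. There are $l$ choices for the $l$-th digit of $\xi_3$, and $\log(1/\rho_l)\sim l\log l$. By (10), the admissible points $\xi_3$ form a set of dimension $1$.

For (b), the critical values include all sums $\sum q_l\omega_l$ with integers $0\le q_l<\beta_l^j$. Since $\log(1/\omega_l)\sim2l\log l$, the assertion follows from (10). □

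**Proof of Theorem 3.** Write points of $\mathbb R^m$ as $(\xi,\eta,\zeta)\in\mathbb R^{m-2}\times\mathbb R\times\mathbb R$. Let
$$f(\xi)=\varphi_1(\xi_1)+\varphi_2(\xi_2)+\varphi_3(\xi_3),$$
and choose $\kappa>0$ so large that both functions $\kappa\|\xi\|^2\pm f(\xi)$ are convex. Define
$$E_1=\{\zeta\ge\kappa\|\xi\|^2+|\eta-f(\xi)|\},\qquad E_2=\{\eta\le0\}.\tag{11}$$
The set $E_1$ is the intersection of the epigraphs of the two convex $C^2$ functions $\kappa\|\xi\|^2\pm(\eta-f(\xi))$.

A common translation changes nothing, so assume that $t_1=0$ and $E_2+t_2=\{\eta\le b\}$. Clearly $E(t)$ has interior points. Let
$$X_b=\{\xi\in\mathbb R^{m-2}:f(\xi)=b,\ \nabla f(\xi)=0\}.$$
Since $f$ does not depend on the last $m-5$ coordinates, Lemma 4(a) gives $\dim X_b\ge m-4$.

For $\xi\in X_b$, consider the point $x=(\xi,b,\kappa\|\xi\|^2)\in E(t)$. The vectors $\nu_\pm=(2\kappa\xi,\pm1,-1)$ are normal to $E_1$ at $x$, and $e=(0,1,0)$ is normal to $E_2+t_2$ at $x$. Since $\nu_+-\nu_-=2e$, we have $x\in\Sigma(t)$. Hence $\dim\Sigma(t)\ge m-4$.

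For $\lambda,\mu>0$, put $p=x+\lambda(2\kappa\xi,0,-1)+\mu e$. Whenever $|\tau|\le\min(\lambda,\mu)$, the vectors
$$s_1=\tfrac{\lambda+\tau}2\,\nu_++\tfrac{\lambda-\tau}2\,\nu_-,\qquad s_2=(\mu-\tau)e$$
solve (2). Thus $p\in\Gamma(t)$. The triple $(\xi,\lambda,\mu)$ is a Lipschitz function of $p$, because $x=P_{E(t)}(p)$ and the last two coordinates of $p-x$ are $\mu$ and $-\lambda$. Therefore
$$\dim\Gamma(t)\ge\dim\big(X_b\times(0,\infty)^2\big)\ge m-2.\qquad\square$$

The same construction shows how the exceptional translations grow as $m$ approaches the threshold.

**Theorem 4.** *Let $m\in\{2,3,4\}$. For any non-empty closed convex sets $E_1,\dots,E_n\subset\mathbb R^m$,*
$$\dim\{t:\Sigma(t)\ne\emptyset\}\le mn-\frac{4-m}2.$$
*For each of these values of $m$, equality is attained with $n=2$.*

**Proof.** Suppose that $\Sigma(t)\ne\emptyset$. The argument leading to (9) shows that $-\pi t$ lies either in $\Theta$, or in $\Phi(C_H)$ for a rational subspace $H$ of codimension three. By Lemma 3, $\dim\Theta\le D-1\le D-(4-m)/2$.

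Put $d=\dim H=D+m-3$. A bounded part of $C_H$ on which (5) holds with a fixed $\Lambda$ is covered by $O(r^{-d})$ balls of radius $r$ centred in it. By (6), the image of each ball is covered by $O(r^{-(D-1)})$ balls of radius $r^2$. Hence
$$\dim\Phi(C_H)\le\frac{d+D-1}2=D-\frac{4-m}2.$$
Taking the preimage under $\pi$ adds $m$ to the dimension, which proves the bound.

For equality, use the sets (11) with $f=\sum_{j=1}^{m-2}\varphi_j(\xi_j)$. For $m=2$ there is no variable $\xi$, and $f=0$ has the critical value $0$. As in the proof of Theorem 3, $\Sigma(t)\neq\emptyset$ whenever the $\eta$-coordinate of $t_2-t_1$ is a critical value of $f$. By Lemma 4(b), these translations form a set of dimension at least $2m-1+(m-2)/2=2m-(4-m)/2$. □

## 6. Applications

We first return to the system (1).

**Corollary 1.** *Let $E_1,\dots,E_n$ be non-empty closed convex sets in $\mathbb R^m$. For almost every $t$ with $E(t)\ne\emptyset$, the system $F(z)=0$ is solvable for every $p$. If $m\le4$, its solution is unique and depends continuously on $p\in\mathbb R^m$. If $m\ge5$, the same holds for $p$ outside a set of zero $\mathcal H^{m-2}$-measure.*

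**Proof.** The translations with $E(t)\neq\emptyset$ form the convex set $T=W^\perp-\prod E_i$. Its relative interior is $W^\perp-\prod\operatorname{ri}E_i$, and $T\setminus\operatorname{ri}T$ is null. So, for almost every $t\in T$, the relative interiors of the sets $E_i+t_i$ have a common point. Then (2) is solvable for every $p$, by [14, Corollary 23.8.1]. Uniqueness is given by Theorem 2.

Let $p\notin\Gamma(t)$, with solution $(x,s)$, and let $(x^k,s^k)$ be solutions for points $p^k\to p$. Then $x^k\to x$. If the sequence $s^k$ were unbounded, a subsequence of $s^k/\|s^k\|$ would converge to a non-zero $v\in W$ with $v_i\in N_i(x-t_i)$. Then $(x,s+v)$ would be a second solution for $p$. So the sequence is bounded. Each of its cluster points solves (2), and hence $s^k\to s$. □

If $p\in\Gamma(t)$, no solution $z^*$ is isolated, since the solutions form a convex set. By Clarke's inverse function theorem [4, Theorem 7.1.1], the generalized Jacobian $\partial F(z^*)$ then contains a singular matrix. For the sets in Theorem 3, this occurs after every translation, on a set of points $p$ of dimension at least $m-2$.

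This does not contradict the invertibility theorem of [17], which assumes Condition 1 and smooth boundaries. In fact, suppose that the two smooth pieces of $E_1$ are assigned to different nodes and translated independently. Then, by Theorem 2(iii), Condition 1 holds everywhere for almost every translation.

The second application is the translative version of Schneider's theorem [15].

**Corollary 2.** *If $m\le4$, then any two convex bodies $K,L\subset\mathbb R^m$ are such that $K$ and $L+u$ are in exceptional relative position only for a null set of vectors $u$. If $m\ge5$, there are convex bodies with interior points for which this happens for all $u$ in a neighbourhood of the origin.*

**Proof.** The first statement is Theorem 2(i). For the second, take the sets (11). For $|b|\le1$, the construction in Lemma 4 provides a point of $X_b$ in a bounded set independent of $b$. Normal cones are determined locally, so it suffices to intersect $E_1$ and $E_2$ with a sufficiently large ball. □

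### 6.1. Conclusions

We have determined when generic translations make Condition 1 hold on the whole intersection of closed convex sets. This is always the case in dimensions up to four, and in every dimension for sets with $C^1$ boundaries. From dimension five on, one nonsmooth set and one half-space can be degenerate after every translation. For almost every translation, the degenerate points still have codimension at least four, and the projected points with non-unique multipliers have codimension at least two. Neither bound can be improved.

These results concern Condition 1 and the solutions of (1). For sets without second-order regularity, we make no claim that Condition 1 implies convergence of the Newton iteration.
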